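# How Much Does Ignoring Pixel Order Cost Fully-Connected Nets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully-connected net trained by Adam, AdaGrad or SGD from an i.i.d. initialization behaves the same way however the pixels are ordered. Li, Zhang and Arora used this permutation equivariance to exhibit one task on $d$ pixels that requires $\Omega(d)$ samples, against $O(1)$ for a convolutional net. We determine the exact price of this symmetry. Consider any task with i.i.d. pixels whose label survives cutting the image into large pieces and rearranging them, as well as redrawing a small fraction of the pixels. This covers labels computed by stride-one convolutional nets with average or max pooling. Let $H$ be the entropy of the label given the unordered multiset of pixel values. Below $d\log_2 d/H$ samples, no permutation equivariant algorithm asymptotically beats the best classifier that sees only this multiset. Above it, some equivariant algorithm has vanishing error. As a consequence, the hardest single task takes $(1+o(1))\,d\log_2 d/(2\varepsilon)$ samples to reach error $\varepsilon$. With $c$ input channels, the optimal learning curve is a staircase with at most $c$ steps.

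## 1 Introduction

Convolutional nets ("ConvNets") are told which pixels are neighbors, while fully-connected ("FC") nets have to find this out from data. Li, Zhang and Arora (2021), henceforth LZA, turned this difference into sample complexity lower bounds by using symmetries of the training algorithm. Their $\Omega(d^2)$ bound needs orthogonal equivariance, which is lost under Adam, $\ell_1$ regularization or uniform initialization. The symmetry that survives these choices is *permutation equivariance*. For it, LZA prove that $d/10$ samples are needed on one texture task, whose images contain exactly two white pixels.

This leaves two questions. How large a lower bound can permutation equivariance give? And is the cost special to a designed task, or is it paid whenever the label depends on local patterns?

We answer both, including the leading constant. Call the multiset of pixel values the *bag* of an image. A classifier that sees only the bag needs no knowledge of pixel order. Let $e_{\rm bag}$ be the best error of such a classifier, and let $H_{\rm bag}$ be the entropy in bits of the label given the bag. Our main result, Theorem 5.2, covers every *local* task with i.i.d. pixels (Definition 3.1) and $H_{\rm bag}$ bounded away from zero. For each fixed $\gamma>0$, the best error of a permutation equivariant algorithm with $n$ samples is

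$$
\begin{cases}
e_{\rm bag}-o(1) & \text{if } n\le(1-\gamma)\,n^*,\\
o(1) & \text{if } n\ge(1+\gamma)\,n^*,
\end{cases}
\qquad\text{where } n^*=\frac{d\log_2 d}{H_{\rm bag}}.
$$

Thus, before $n^*$ samples, an FC net of any width and depth gains nothing from spatial structure. The filters, depth, activation and pooling of the net that defines the label affect the threshold only through the number $H_{\rm bag}$.

A simple example has uniform $\pm1$ pixels and the label $\operatorname{sign}(\sum_i x_ix_{i+1})$. The two-layer ConvNet that LZA use for their texture task learns it from $O(1)$ samples. Every permutation equivariant algorithm stays at chance level until $(1-o(1))\,d\log_2 d$ samples, and no task keeps all such algorithms at chance for longer. More generally, the worst single task costs $(1+o(1))\,d\log_2 d/(2\varepsilon)$ samples at error $\varepsilon$ (Theorem 5.4).

The upper bounds are attained by a Bayes rule, and we do not claim that a trained FC net attains them. They show that permutation equivariance alone cannot give a better lower bound.

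**Extension to channels and strides.** When each site has several channels, or the ConvNet has a stride, part of the pixel order can be learned before the rest. We show that this happens only in discrete stages. With $c$ channels, the optimal learning curve on the scale $d\log d$ has at most $c$ drops and is flat between them (Theorem 5.5).

**Paper structure.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives two warm-up examples and outlines the proof. Section 5 states the results and derives them from an entropy formula, which is proved in the appendix.

## 2 Related Works

Ng (2004) used rotation invariance to prove sample complexity lower bounds. LZA obtained single tasks that are hard for all equivariant algorithms at once. Abbe and Boix-Adserà (2022) use equivariance to prove limitations of noisy gradient descent. Wang and Wu (2023) and Lahoti et al. (2024) separate convolutional, locally connected and FC nets on specific tasks. Their FC bounds rely on orthogonal equivariance, as does the bound of Ghosh et al. (2026) for sparse targets. Mori and Weber (2026) and Waber et al. (2026) study weight sharing through the dynamics of particular training procedures. To our knowledge, $\Omega(d)$ has remained the best single-task bound at constant error against all permutation equivariant algorithms.

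All-or-nothing transitions are known in sparse regression (Reeves et al., 2019) and other planted problems. Niles-Weed and Zadik (2021) showed that, for noiseless discrete channels, recovery at the entropy limit forces a "nothing" phase below it. Our step from Theorem 5.1 to Theorem 5.2 follows their idea. Lee et al. (2025) find staircase-shaped error curves for planted subgraphs. Grebinski and Kucherov (1998) reconstruct a hidden Hamiltonian cycle from $\Theta(d\log d)$ adaptive edge-detecting queries, a query version of Corollary 5.3(b).

We use three other known ideas. The upper bound in Section 4.1 is the information argument of Haussler et al. (1994). Grouping wrong hypotheses by what they share with the truth is standard in support recovery (Atia and Saligrama, 2012; Scarlett and Cevher, 2017). The minimizers of a submodular function form a lattice (Fujishige, 2005). The new ingredient is a decoupling lemma that makes the last two ideas apply to an arbitrary local label, without any formula for its distribution.

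## 3 Notation and Preliminaries

Logarithms are in base 2, $H_2$ is the binary entropy function, and $\operatorname{sign}(0)=-1$.

Fix a spatial dimension $D$ and a number of channels $c$. The *sites* form the torus $\Lambda=(\mathbb Z/w\mathbb Z)^D$. The *coordinates* are $V=\Lambda\times[c]$, and $d=|V|$. All limits are taken as $w\to\infty$. An image is $x\in\Omega^V$, where $\Omega$ is a Borel subset of a Euclidean space, so one coordinate may also stand for a whole color pixel. As in LZA, a *task* is a distribution on images together with a label function $h:\Omega^V\to\{\pm1\}$.

A permutation $\sigma\in\operatorname{Sym}(V)$ acts on images by $(\sigma x)_{\sigma(v)}=x_v$, and on functions by $\sigma f=f\circ\sigma^{-1}$. For a subgroup $\Gamma$, put $P_\Gamma f=|\Gamma|^{-1}\sum_{\sigma\in\Gamma}\sigma f$. Norms and inner products of functions are those of $L^2$. When the coordinates are i.i.d., $P_\Gamma$ is the orthogonal projection onto the $\Gamma$-invariant functions.

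### 3.1 Local tasks and ConvNets

A permutation $\tau$ of $\Lambda$ is an *$\eta$-rearrangement* if all but $\eta|\Lambda|$ sites $v$ satisfy $\tau(v+e_j)=\tau(v)+e_j$ for every $j\le D$. It acts on $V$ by moving all channels together. Translations are examples, and so are shuffles of large tiles.

**Definition 3.1 (Local tasks).** Consider a sequence of tasks with i.i.d. coordinates, whose law may depend on $d$. It is *local* if for every $\delta>0$ there is $\eta>0$ such that, for all large $d$, each of the following changes the label with probability at most $\delta$:

1. applying any fixed $\eta$-rearrangement;
2. redrawing any fixed set of at most $\eta d$ coordinates.

A stride-one convolutional stack with receptive field $k$, of any depth and with any activation, computes a feature $\phi(x_{v+W})\in\mathbb R^r$ at each site $v$, where $W=\{0,\dots,k-1\}^D$. The next lemma is proved in Appendix A.

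**Lemma 3.2.** Fix $k$ and $r$. With i.i.d. coordinates, the following tasks are local.

(a) *Average pooling.* The coordinate law and $\phi\in L^2$ are fixed, and $h=\psi(F)$, where
$$F=|\Lambda|^{-1/2}\sum_v\big(\phi(x_{v+W})-\mathbb E\phi\big).$$
The head $\psi:\mathbb R^r\to\{\pm1\}$ is fixed and almost everywhere continuous under the Gaussian limit law of $F$.

(b) *Max pooling.* The label is any function of the $r$ maxima $\max_v\phi_j(x_{v+W})$. This function, $\phi$ and the coordinate law may all depend on $d$.

A net with stride $s$ fits this model after grouping $s^D$ pixels into one site with $s^D$ channels.

### 3.2 Equivariance and the hidden permutation

An algorithm $\mathsf{Alg}$ is *permutation equivariant* if, for every dataset and every $\sigma$, the hypothesis $\mathsf{Alg}(\{\sigma x_i,y_i\})\circ\sigma$ has the same law as $\mathsf{Alg}(\{x_i,y_i\})$. FC nets with an i.i.d. first layer have this property when trained by SGD, Adam or AdaGrad with any $\ell_p$ regularizer (LZA, Table 1 and Appendix C).

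For a given task, let $\operatorname{err}^*(n)$ be the least expected test error of a permutation equivariant algorithm with $n$ samples. The algorithm may be tailored to the task. Put $N^*(\varepsilon)=\min\{n:\operatorname{err}^*(n)\le\varepsilon\}$.

Let $\Pi$ be uniform in $\operatorname{Sym}(V)$, and let $x_1,x_2,\dots$ be independent images. Define
$$X_i=\Pi x_i,\qquad Y_i=h(x_i),\qquad \Delta_n=H(Y_{n+1}\mid X_{\le n+1},Y_{\le n}).$$

**Lemma 3.3.** For every task:

(a) $\operatorname{err}^*(n)$ is the Bayes error of predicting $Y_{n+1}$ from $(X_{\le n+1},Y_{\le n})$.

(b) $\Delta_n$ is nonincreasing, and $\sum_{n\ge0}\Delta_n\le\log d!$.

(c) $\operatorname{err}^*(n)\le\Delta_n/2$. For $n\le n'$, we have $0\le\operatorname{err}^*(n)-\operatorname{err}^*(n')\le\sqrt{\Delta_n-\Delta_{n'}}$.

*Proof.* Part (a) is the reduction in LZA's Lemma D.1. An equivariant algorithm has the same error for every value of $\Pi$. Conversely, the Bayes rule becomes equivariant if we first apply one fresh uniform permutation to all its inputs.

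In (b), monotonicity holds because the samples are exchangeable and conditioning reduces entropy. Since $Y_{n+1}$ is a function of $\Pi$ and $X_{n+1}$, we have $\Delta_n=I(\Pi;Y_{n+1}\mid X_{\le n+1},Y_{\le n})$. These are distinct terms in the chain rule for the information that the data carry about $\Pi$, so they sum to at most $\log d!$.

The first bound in (c) follows from $\min(q,1-q)\le H_2(q)/2$. For the second, let $q_n,q_{n'}$ be the posterior probabilities of label $1$ at a common test point. The Bayes errors differ by at most $\mathbb E|q_n-q_{n'}|$. The expected KL divergence of $q_{n'}$ from $q_n$ is $\Delta_n-\Delta_{n'}$, so Pinsker's and Jensen's inequalities finish the proof. ∎

When the coordinates are i.i.d., the $X_i$ are i.i.d. and independent of $\Pi$. Hence
$$\mathcal H(n):=H(Y_{\le n}\mid X_{\le n})=\sum_{i<n}\Delta_i .$$
In this case, with $q=P_{\operatorname{Sym}(V)}\mathbf 1\{h=1\}$, we have
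$$e_{\rm bag}=\mathbb E\min(q,1-q)=\operatorname{err}^*(0),\qquad H_{\rm bag}=\mathbb E H_2(q)=\Delta_0 .$$

## 4 Warm-up Examples and Proof Overview

### 4.1 Example 1: an upper bound for every task

Lemma 3.3 gives, for every task,
$$\operatorname{err}^*(n)\le\frac{\Delta_n}2\le\frac{\log d!}{2(n+1)}.\tag{1}$$
So permutation equivariance never costs more than $d\log d/(2\varepsilon)$ samples. For (1) to be tight, the $n$-th label must be as unpredictable as the first, even when the earlier labels have almost determined $\Pi$.

### 4.2 Example 2: learning part of the order

A learner can try to identify $\Pi$ only up to a subgroup $\Gamma$. For i.i.d. coordinates, conditioning on the coset $\Pi\Gamma$ gives
$$\mathcal H(n)\le\log\frac{d!}{|\Gamma|}+n\,\mathbb E H_2\big(P_\Gamma\mathbf 1\{h=1\}\big).\tag{2}$$

This can help. Take uniform $\pm1$ pixels and the stride-two label $\operatorname{sign}(\sum_{i\le d/2}x_{2i-1}x_{2i})$. Let $\Gamma$ be the stabilizer of the pairing. Then (2) gives $\mathcal H(n)\le\frac12d\log d$, so the error is at most $1/3$ once $n\ge\frac34d\log d$.

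The same strategy is available for $\operatorname{sign}(\sum_ix_ix_{i+1})$. Half of the bits of $\Pi$ identify half of the neighboring pairs, and those predict the label much better than chance. A sharp lower bound must show that no such partial knowledge can be acquired early.

### 4.3 Proof overview

We cut the image into large tiles and replace the label by a nearby one that is invariant under shuffling tiles and cyclically shifting each tile. A *layout* cuts the tiles further into pieces. It describes a learner who has assembled the pieces but does not know how they fit together. The proof has three steps.

1. Inequality (2) is asymptotically an equality for the best layout (Lemma C.1).
2. Both terms on the right of (2) are asymptotically submodular on the lattice of layouts (Lemma C.2).
3. Hence some best layout is translation invariant. With one channel and tiles of prime side, such a layout assembles either nothing or almost everything (Lemma C.3).

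The first two steps rest on one fact, Lemma B.1. Informally, noise-stable statistics of two arrangements of the same pixels are nearly independent given the pieces that the arrangements share.

## 5 Lower Bounds

We first state the entropy formula behind the one-channel results. It says that (2) is tight for one of the two trivial subgroups. The proof is in Appendix C.

**Theorem 5.1.** For local tasks with $c=1$, and any $n=O(d\log d)$,
$$\mathcal H(n)=\min\{nH_{\rm bag},\,d\log d\}+o(d\log d).$$

### 5.1 A sharp threshold for every local task

**Theorem 5.2 (All or nothing).** Consider local tasks with $c=1$ and $\liminf H_{\rm bag}>0$. Put $n^*=d\log d/H_{\rm bag}$ and fix $\gamma\in(0,1)$.

- If $n\le(1-\gamma)n^*$, every permutation equivariant algorithm has expected error at least $e_{\rm bag}-o(1)$.
- If $n\ge(1+\gamma)n^*$, some permutation equivariant algorithm has expected error $o(1)$.

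*Proof.* Let $n_0=\lfloor n^*\rfloor$. Theorem 5.1 gives $\mathcal H(n_0)=n_0H_{\rm bag}-o(n_0)=d\log d-o(n_0)$.

Suppose $n\le(1-\gamma)n^*$. Monotonicity of $\Delta$ and the bound $\mathcal H(n)\le nH_{\rm bag}$ give
$$\Delta_n\ge\frac{\mathcal H(n_0)-\mathcal H(n)}{n_0-n}\ge H_{\rm bag}-o(1)=\Delta_0-o(1).$$
By Lemma 3.3(c), $\operatorname{err}^*(n)\ge\operatorname{err}^*(0)-o(1)$.

Suppose $n\ge(1+\gamma)n^*$. Since $\mathcal H(n)\le d\log d$,
$$2\operatorname{err}^*(n)\le\Delta_n\le\frac{\mathcal H(n)-\mathcal H(n_0)}{n-n_0}=o(1).\qquad∎$$

Here are two instances with $D=1$. The first uses the ConvNet from the proof of LZA's Theorem 5.5. The second uses their label, the presence of two adjacent white pixels, on a different input distribution.

**Corollary 5.3.** In both tasks below, $\operatorname{err}^*(n)\to1/2$ for $n\le(1-\gamma)d\log d$, and $\operatorname{err}^*(n)\to0$ for $n\ge(1+\gamma)d\log d$.

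(a) Pixels are uniform in $\{\pm1\}$, and $h=\operatorname{sign}(\sum_ix_ix_{i+1})$.

(b) Pixels are Bernoulli with mean $\sqrt{(\ln2)/d}$, and $h=1$ exactly when $\max_ix_ix_{i+1}=1$.

In both tasks, empirical risk minimization (ERM) over a two-layer ConvNet reaches error $\varepsilon$ with probability $1-\delta$ from $O(\varepsilon^{-1}\log\frac1{\varepsilon\delta})$ samples.

*Proof.* **Threshold.** Both tasks are local by Lemma 3.2. It remains to show that $q\to1/2$ in probability, which gives $e_{\rm bag}\to1/2$ and $H_{\rm bag}\to1$.

In (a), $\mathbb E(2q-1)^2=\mathbb E_{\sigma,x}[h(x)h(\sigma x)]$ for uniform $\sigma$. The cycle and its image under $\sigma$ share $O(1)$ edges in expectation. When they share $o(d)$ edges, the two sums divided by $\sqrt d$ have covariance $o(1)$. They then converge to independent standard Gaussians, by the central limit theorem for dependency graphs of bounded degree (Janson, 1988). So the expectation tends to zero.

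In (b), given $N=O(\sqrt d)$ white pixels, the probability that no two are adjacent is
$$\frac d{d-N}\binom{d-N}N\Big/\binom dN=e^{-N^2/d+o(1)},$$
and $N^2/d\to\ln2$ in probability.

**ConvNet upper bound.** For (a), use the nets
$$\operatorname{sign}\Big(a\sum_i(w_1x_i+w_2x_{i+1})^2+b\Big).\tag{3}$$
They are affine thresholds of $(\|x\|^2,\sum_ix_ix_{i+1})$, so their VC dimension is at most 3. The choice $a=w_1=w_2=1$, $b=-2d$ gives $h$.

For (b), use $\operatorname{sign}(a\max_i(w_1x_i+w_2x_{i+1})+b)$. This class contains $h$. Its members depend only on which of the four two-pixel patterns occur, so there are $O(1)$ of them. In both cases the VC bound of Blumer et al. (1989) applies. ∎

### 5.2 The exact cost of the hardest task

**Theorem 5.4.** Fix $\varepsilon_0<1/2$. Uniformly in $\varepsilon\in(0,\varepsilon_0]$,
$$\sup_{\text{tasks on }\mathbb R^d}N^*(\varepsilon)=(1+o(1))\,\frac{d\log d}{2\varepsilon}.$$
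The same holds when the supremum is restricted to tasks whose label is computed by the ConvNet (3).

*Proof.* **Upper bound.** This is (1).

**Lower bound.** Fix a small $\gamma>0$ with $2(1+\gamma)\varepsilon_0\le1$, and put $\pi=2(1+\gamma)\varepsilon$. With probability $\pi$, draw an example from Corollary 5.3(a). Otherwise output the zero image with label $-1$. The same weights in (3) compute this label.

Zero images carry no information about $\Pi$. If $n\le(1-\gamma)d\log d/\pi$, Chebyshev's inequality shows that at most $(1-\gamma/2)d\log d$ training images are nonzero, with probability $1-o(1)$ uniformly in $\pi$. Lemma 3.3(a) and Corollary 5.3 then give $\operatorname{err}^*(n)\ge\pi(1/2-o(1))>\varepsilon$ for large $d$. Finally let $\gamma\to0$. ∎

### 5.3 Several channels

**Theorem 5.5 (Staircase).** Consider local tasks with $c$ channels. Every sequence of dimensions has a subsequence along which $\operatorname{err}^*(\lfloor\alpha d\log d\rfloor)$ converges for all $\alpha>0$ outside a set of at most $c$ points. The limit is constant on each interval cut out by these points, and it is zero on the unbounded one. For every $c$, there are local tasks whose limit has exactly $c$ jumps.

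A subsequence is needed because Definition 3.1 does not relate the tasks in different dimensions. The proof is in Appendix C.5.

## 6 Conclusion

The permutation equivariance bound of LZA can be raised from $\Omega(d)$ to $(1+o(1))\,d\log_2d/(2\varepsilon)$, and no further. A cost of order $d\log d$ is paid on every one-channel local task that the bag of pixels does not already solve, and the benefit of spatial structure arrives all at once.

Our thresholds are asymptotic, and we give no convergence rate. The independence of pixels in Theorem 5.2 also matters, since correlations between neighbors can reveal the pixel order without labels (Le Roux et al., 2007). It remains open how the threshold moves as weak correlations are introduced.

## References

- E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
- G. Atia, V. Saligrama. Boolean compressed sensing and noisy group testing. IEEE Trans. Inf. Theory, 2012.
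- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
- S. Fujishige. *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.
- A. Ghosh, B. Yu, M. Warmuth, P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.
- V. Grebinski, G. Kucherov. Reconstructing a Hamiltonian cycle by querying the graph: application to DNA physical mapping. Discrete Appl. Math., 1998.
- D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. Machine Learning, 1994.
- S. Janson. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. Ann. Probab., 1988.
- A. Lahoti, S. Karp, E. Winston, A. Singh, Y. Li. Role of locality and weight sharing in image-based tasks. arXiv:2403.15707, 2024.
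- N. Le Roux, Y. Bengio, P. Lamblin, M. Joliveau, B. Kégl. Learning the 2-D topology of images. NIPS, 2007.
- D. Lee, F. Pernice, A. Rajaraman, I. Zadik. The fundamental limits of recovering planted subgraphs. COLT, 2025.
- Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021. arXiv:2010.08515.
- F. Mori, M. Weber. The role of locality and weight sharing in convolutional neural networks. arXiv:2610.30118, 2026.
- A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.
- J. Niles-Weed, I. Zadik. It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. COLT, 2021.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. COLT, 2019.
- J. Scarlett, V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. IEEE Trans. Inf. Theory, 2017.
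- J. Waber, V. Piccolo, Y. Dandi, F. Krzakala. Symmetry-aware feature learning: a polynomial separation for multi-index models. arXiv:2610.08420, 2026.
- Z. Wang, L. Wu. Theoretical analysis of inductive biases in deep convolutional networks. arXiv:2305.08404, 2023.

## A ConvNet Tasks Are Local

*Proof of Lemma 3.2.* Let $x'$ be obtained from $x$ by either operation in Definition 3.1. It has the same law as $x$. Outside deterministic exceptional sets of $O(\eta|\Lambda|)$ positions, the windows of $x$ and of $x'$ can be matched so that matched windows have equal contents.

(a) The vector $|\Lambda|^{1/2}(F(x)-F(x'))$ is a difference of two sums of $O(\eta|\Lambda|)$ centered terms. Within each sum, every term is independent of all but $O(1)$ others. Hence $\mathbb E|F(x)-F(x')|^2=O(\eta)$.

Let $B_s$ be the closed set of points within distance $s$ of both $\psi^{-1}(1)$ and $\psi^{-1}(-1)$. Then
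$$\Pr[h(x)\ne h(x')]\le\Pr[F\in B_s]+O(\eta/s^2).$$
By the central limit theorem for finite-range dependent fields, $F$ converges in law to a Gaussian vector $Z$. So $\limsup_d\Pr[F\in B_s]\le\Pr[Z\in B_s]$. As $s\to0$, the sets $B_s$ decrease to the discontinuity set of $\psi$, which has probability zero. Choose $s$ small, and then $\eta$.

(b) For each feature, pick a maximizing window of $x$, uniformly among ties. By translation invariance its position is uniform, so it is exceptional with probability $O(\eta)$. If it is not exceptional, the maximum in $x'$ is at least the maximum in $x$. Exchanging $x$ and $x'$ shows that all $r$ maxima agree with probability $1-O(\eta)$. ∎

## B A Decoupling Lemma

A square-integrable function of i.i.d. coordinates has an orthogonal Efron–Stein decomposition $f=\sum_Sf_S$, where $f_S$ depends only on the coordinates in $S$ (O'Donnell, 2014, Chapter 8). It satisfies $(\sigma f)_{\sigma S}=\sigma(f_S)$. Write $f^{>K}=\sum_{|S|>K}f_S$. Permuting coordinates, applying $P_\Gamma$ and integrating out coordinates do not increase $\|f^{>K}\|$.

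Local tasks satisfy
$$\lim_{K\to\infty}\limsup_{d\to\infty}\|h^{>K}\|=0.\tag{4}$$
To see this, take $\delta,\eta$ from Definition 3.1 and redraw each coordinate independently with probability $\eta/2$. The label changes with probability at most $\delta+o(1)$. This probability equals $\frac12\sum_S(1-(1-\eta/2)^{|S|})\|h_S\|^2$. Hence $\|h^{>K}\|^2\le4\delta+o(1)$ for $K\ge2/\eta$.

**Lemma B.1.** Let $\Gamma\le\Gamma^*$ and $\Gamma'$ be groups of permutations of a finite set of i.i.d. coordinates. Let $R$ be a $\Gamma$-invariant set of pairs of coordinates. Call a set *clean* if it contains no pair from $R$. Assume:

(i) If $\sigma\in\Gamma^*$ and both $S$ and $\sigma S$ are clean, then $\sigma$ agrees on $S$ with an element of $\Gamma$.

(ii) Every pair $\{u,v\}$ satisfies $\Pr[\sigma\{u,v\}\in R]\le\beta$, both for $\sigma$ uniform in $\Gamma^*$ and for $\sigma$ uniform in $\Gamma'$.

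Then, for every $\Gamma'$-invariant $f$ with $\|f\|\le1$ and every $K$,
$$\|P_\Gamma f-P_{\Gamma^*}f\|\le\|f^{>K}\|+2K\sqrt\beta .$$

*Proof.* Write $f=f^{>K}+f^{\rm u}+f^{\rm c}$, where the last two terms collect the unclean and the clean sets of size at most $K$. The norms $\|f_S\|$ are constant on $\Gamma'$-orbits, so by (ii),
$$\|f^{\rm u}\|^2=\sum_{|S|\le K}\|f_S\|^2\Pr_{\sigma\in\Gamma'}[\sigma S\text{ is unclean}]\le K^2\beta .$$
The operator $P_\Gamma-P_{\Gamma^*}$ is an orthogonal projection, so it remains to bound its effect on $f^{\rm c}$.

The function $g=P_\Gamma f^{\rm c}$ is $\Gamma$-invariant and supported on clean sets of size at most $K$. Fix $\sigma\in\Gamma^*$ and a clean $S$. If $\sigma S$ is unclean, then $g_{\sigma S}=0$. If $\sigma S$ is clean, then (i) and $\Gamma$-invariance give $\sigma(g_S)=g_{\sigma S}$. Therefore
$$\langle g,\sigma g\rangle=\sum_{S:\ \sigma S\text{ clean}}\|g_S\|^2 .$$
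Averaging over $\sigma\in\Gamma^*$ and using (ii), we get $\|g-P_{\Gamma^*}g\|^2=\|g\|^2-\langle g,P_{\Gamma^*}g\rangle\le K^2\beta$. Finally, $P_{\Gamma^*}g=P_{\Gamma^*}f^{\rm c}$. ∎

In every application below, $\beta\to0$ and $\|f^{>K}\|\le\|h^{>K}\|$ for all $K\ge0$. By (4), the bound is then $o(1)$, uniformly over all such $f$.

## C Omitted Proofs

### C.1 Tiles and layouts

Fix local tasks and $\delta\in(0,1/10)$, and take $\eta$ from Definition 3.1. Choose a prime $L\ge\max\{1/\delta,3D/\eta\}$. Put $T=(\mathbb Z/L\mathbb Z)^D\times[c]$ and $t=|T|$. Let $N_T$ be the number of partitions of $T$, and let $M=\lceil N_T/\delta\rceil$. These quantities stay fixed as $d\to\infty$, and the asymptotic notation may depend on them.

Place $Mm$ disjoint cubes of side $L$ in $\Lambda$, where $m=\lfloor\lfloor w/L\rfloor^D/M\rfloor=\Theta(d)$. A cube with all its channels is a *tile*. Split the tiles into $M$ *batches* of $m$ tiles, and identify their union with $V^\circ=[M]\times[m]\times T$. Its size is $d^\circ=d-o(d)$.

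Let $G$ be the group generated by permutations of the tiles and cyclic translations inside individual tiles. An element of $G$ violates the rearrangement condition on at most a $2D/L+o(1)$ fraction of the sites. So it is an $\eta$-rearrangement for large $d$.

**A smoothed label.** Put $g=P_G\,\mathbb E[h\mid x_{V^\circ}]$. The two conditions of Definition 3.1 give $\mathbb E|h-g|\le4\delta$. Define a random label $\tilde Y$ by
$$\Pr[\tilde Y=y\mid x]=p_y(x):=\tfrac12\big(1+(1-2\delta)\,y\,g(x)\big)\in[\delta,1-\delta].$$
The functions $p_y$ are $G$-invariant, depend only on $V^\circ$, and satisfy $\|p_y^{>K}\|\le\|h^{>K}\|$. Also $\Pr[\tilde Y\ne h(x)]\le3\delta$.

Let $\tilde{\mathcal H}(n)=H(\tilde Y_{\le n}\mid X_{\le n})$, where the $\tilde Y_i$ are drawn independently given the $x_i$. Each of the sequences $Y_{\le n}$ and $\tilde Y_{\le n}$ is determined by the other and the indicators of disagreement. Hence
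$$|\mathcal H(n)-\tilde{\mathcal H}(n)|\le\kappa n,\qquad\kappa:=H_2(3\delta).\tag{5}$$

**Layouts.** A *layout* $\mathcal A=(A_1,\dots,A_M)$ assigns a partition $A_j$ of $T$ to each batch. For a part $a\in A_j$, the $m$ sets $\{j\}\times\{i\}\times a$ are the *pieces* of *kind* $(j,a)$. The group $\Gamma_{\mathcal A}$ permutes the index $i$ independently for each kind. There are $|\mathcal A|=\sum_j|A_j|$ kinds, so $|\Gamma_{\mathcal A}|=(m!)^{|\mathcal A|}$. Define
$$\rho(\mathcal A)=1-\frac{|\mathcal A|}{Mt},\qquad P_{\mathcal A}=P_{\Gamma_{\mathcal A}},\qquad q^{\mathcal A}_y=P_{\mathcal A}p_y,\qquad H(\mathcal A)=-\mathbb E\log q^{\mathcal A}_{\tilde Y}(x).$$
Then $\log(d!/|\Gamma_{\mathcal A}|)=(\rho(\mathcal A)+o(1))\,d\log d$, and $H(\mathcal A)=\mathbb EH_2(q^{\mathcal A}_1)$.

Layouts form a finite lattice that does not depend on $d$. The meet $\mathcal A\wedge\mathcal B$ is the coarsest common refinement, and the join $\mathcal A\vee\mathcal B$ is the finest common coarsening. Finer layouts have larger groups. Write $\top$ for the layout whose pieces are whole tiles, and $\bot$ for the one whose pieces are single coordinates.

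**Applying Lemma B.1.** We apply the lemma to the coordinates $V^\circ$. Suppose $\mathcal A^*$ refines $\mathcal A$. Let $R(\mathcal A,\mathcal A^*)$ be the set of pairs that lie in one $\mathcal A$-piece but in different $\mathcal A^*$-pieces. It is $\Gamma_{\mathcal A}$-invariant. Take $\Gamma=\Gamma_{\mathcal A}$ and $\Gamma^*=\Gamma_{\mathcal A^*}$.

Condition (i) holds. A clean $S$ meets each $\mathcal A$-piece in at most one $\mathcal A^*$-piece, so $\sigma$ induces a kind-preserving map on the $\mathcal A$-pieces that meet $S$. This map is injective when $\sigma S$ is clean, so it extends to an element of $\Gamma_{\mathcal A}$.

Condition (ii) holds for $\Gamma^*$ with $\beta=1/m$. A pair can land in $R$ only if its members have different $\mathcal A^*$-kinds and receive the same index. Thus in these applications only $\Gamma'$ needs checking.

### C.2 The best layout determines the entropy

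**Lemma C.1.** For $n=O(d\log d)$,
$$\Big|\tilde{\mathcal H}(n)-\min_{\mathcal A}\big[\rho(\mathcal A)\,d\log d+nH(\mathcal A)\big]\Big|\le(\delta+o(1))\,d\log d .$$

*Proof.* **Upper bound.** Condition on the coset $\Pi\Gamma_{\mathcal A}$, as in (2).

**Lower bound.** Conditioning on the coset $\Pi\operatorname{Sym}(V^\circ)$ can only reduce entropy. This gives
$$\tilde{\mathcal H}(n)\ge\log d^\circ!-\mathbb E\log Z,\qquad Z=\sum_{\tau\in\operatorname{Sym}(V^\circ)}\ \prod_{i=1}^n(\tau p_{\tilde Y_i})(x_i).\tag{6}$$

*Grouping the permutations.* Call the image of a tile under $\tau$ a *$\tau$-tile*. The *pattern* of $\tau$ is the partition $\mathcal C$ of $V^\circ$ into the nonempty intersections of a tile with a $\tau$-tile. There are at most $N_T^{Mm}=2^{O(d)}$ patterns. The map $\tau^{-1}$ sends each cell of $\mathcal C$ into a single tile. So the number $N_{\mathcal C}$ of permutations with pattern $\mathcal C$ is at most $d^{|\mathcal C|}t^d$.

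Given $\mathcal C$, sort the tiles by the partition of $T$ that $\mathcal C$ induces on them, and cut the sorted list into $M$ new batches of size $m$. At most $N_T$ of these batches contain two different induced partitions. Give those batches the one-part partition, and give every other batch its induced partition. This defines a layout $\mathcal A=\mathcal A_{\mathcal C}$ on the new batches. Each cell of $\mathcal C$ lies inside one of its pieces, and
$$|\mathcal C|\le m|\mathcal A|+N_Tmt\le(1-\rho(\mathcal A)+\delta)\,d.\tag{7}$$
Write $q^{\mathcal C}$ for $q^{\mathcal A}$ formed with the new batches. Since $p$ is invariant under all permutations of tiles, $H(\mathcal A)$ does not depend on the batching.

*One sample.* We claim that, uniformly over $\tau$ with pattern $\mathcal C$ and over $\mathcal C$,
$$\mathbb E\,\frac{(\tau p_{\tilde Y})(x)}{q^{\mathcal C}_{\tilde Y}(x)}=1+o(1).\tag{8}$$
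Work with the new batches. Apply Lemma B.1 with $R=R(\top,\mathcal A)$, $\Gamma'=\tau\Gamma_\top\tau^{-1}$ and $f=\tau p_y$. To check (ii), let $\sigma$ be uniform in $\Gamma'$.

- If $u,v$ lie in one $\tau$-tile, then so do $\sigma u,\sigma v$. Such a pair is never in $R$, because cells of $\mathcal C$ lie inside pieces.
- Otherwise, given $\sigma u$, the coordinate $\sigma v$ is uniform over at least $m-1$ values. It lands in the tile of $\sigma u$ with probability at most $t/(m-1)$.

Hence $\|P_\top\tau p_y-P_{\mathcal A}\tau p_y\|=o(1)$. The ratio $p_y/q^{\mathcal C}_y$ is $\Gamma_\top$-invariant and at most $1/\delta$, and $P_{\mathcal A}(p_y/q_y^{\mathcal C})=1$. So the left side of (8) equals
$$\sum_y\Big\langle\frac{p_y}{q^{\mathcal C}_y},P_\top\tau p_y\Big\rangle=\sum_y\Big\langle\frac{p_y}{q^{\mathcal C}_y},P_{\mathcal A}\tau p_y\Big\rangle+o(1)=\sum_y\langle1,\tau p_y\rangle+o(1)=1+o(1).$$

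*All samples.* Define
$$Q_{\mathcal C}=\prod_iq^{\mathcal C}_{\tilde Y_i}(x_i),\qquad U=\sum_{\mathcal C}\frac1{N_{\mathcal C}Q_{\mathcal C}}\sum_{\tau\text{ with pattern }\mathcal C}\ \prod_i(\tau p_{\tilde Y_i})(x_i).$$
Then $Z\le U\max_{\mathcal C}N_{\mathcal C}Q_{\mathcal C}$. By (8) and independence of the samples, $\mathbb EU\le2^{O(d)}(1+o(1))^n$. Jensen's inequality gives $\mathbb E\log U\le o(d\log d)$.

Each $\log Q_{\mathcal C}$ is a sum of $n$ independent terms in $[\log\delta,0]$ and has mean $-nH(\mathcal A_{\mathcal C})$. There are $2^{O(d)}$ patterns, so the sub-Gaussian maximal inequality gives
$$\mathbb E\max_{\mathcal C}\big(\log Q_{\mathcal C}+nH(\mathcal A_{\mathcal C})\big)=O(\sqrt{nd})=o(d\log d).$$
Together with (7) and the bound on $N_{\mathcal C}$, this yields
$$\mathbb E\log Z\le\max_{\mathcal A}\big[(1-\rho(\mathcal A)+\delta)\,d\log d-nH(\mathcal A)\big]+o(d\log d).$$
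Substitute this into (6), and use $\log d^\circ!=(1+o(1))\,d\log d$. ∎

### C.3 Some best layout is symmetric

**Lemma C.2.** For all layouts $\mathcal A,\mathcal B$,
$$\rho(\mathcal A\wedge\mathcal B)+\rho(\mathcal A\vee\mathcal B)\le\rho(\mathcal A)+\rho(\mathcal B),$$
$$H(\mathcal A\wedge\mathcal B)+H(\mathcal A\vee\mathcal B)\le H(\mathcal A)+H(\mathcal B)+o(1).$$

*Proof.* For partitions $A,B$ of $T$, form the bipartite graph on their parts, with an edge between parts that intersect. It has $|A|+|B|$ vertices, $|A\wedge B|$ edges and $|A\vee B|$ components. Hence $|A\wedge B|+|A\vee B|\ge|A|+|B|$, which gives the first inequality.

Abbreviate the meet and join by $\wedge$ and $\vee$. Apply Lemma B.1 with $R=R(\mathcal A,\wedge)$, $\Gamma'=\Gamma_{\mathcal B}$ and $f=q^{\mathcal B}_y$. The members of a pair in $R$ have different $\mathcal B$-kinds and the same index, so (ii) holds with $\beta=1/m$. Since $P_\wedge q^{\mathcal B}_y=q^\wedge_y$, we obtain $\|P_{\mathcal A}q^{\mathcal B}_y-q^\wedge_y\|=o(1)$.

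By Jensen's inequality,
$$H(\wedge)+H(\vee)-H(\mathcal A)-H(\mathcal B)\le\log\sum_y\mathbb E\Big[p_y\frac{q^{\mathcal A}_yq^{\mathcal B}_y}{q^\wedge_yq^\vee_y}\Big].$$
The fraction is $\Gamma_\vee$-invariant, so $p_y$ may be replaced by $q^\vee_y$. The ratio $q_y^{\mathcal A}/q_y^\wedge$ is $\Gamma_{\mathcal A}$-invariant and at most $1/\delta$. The sum therefore equals
$$\sum_y\Big\langle\frac{q^{\mathcal A}_y}{q^\wedge_y},P_{\mathcal A}q^{\mathcal B}_y\Big\rangle=\sum_y\mathbb Eq^{\mathcal A}_y+o(1)=1+o(1).\qquad∎$$

**Lemma C.3.** Pass to a subsequence along which every $H(\mathcal A)$ has a limit $\bar H(\mathcal A)$. For each $\alpha\ge0$, the function $\rho+\alpha\bar H$ has a minimizer $\mathcal A$ with
$$\rho(\mathcal A)\in[\,j/c-\delta,\ j/c\,]\quad\text{for some }j\in\{0,\dots,c\}.$$

*Proof.* By Lemma C.2 the function is submodular, so the join of two minimizers is a minimizer. Let $\mathcal A$ be the join of all minimizers.

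Permuting the batches and translating the partitions are lattice automorphisms that preserve $\rho$. They also preserve $H$, because they are induced by elements of $G$ and $p$ is $G$-invariant. So they fix $\mathcal A$. Thus $\mathcal A=(A,\dots,A)$ for a translation-invariant partition $A$ of $T$.

The group $(\mathbb Z/L\mathbb Z)^D$ permutes the parts of $A$. Each orbit covers a nonempty union of whole channels, so there are at most $c$ orbits. Since $L$ is prime, an orbit has either $L^D$ parts or at most $L^{D-1}$ parts. If $c-j$ orbits have $L^D$ parts, then $|A|/t$ lies in $[1-j/c,\ 1-j/c+1/L]$. Finally, $\rho(\mathcal A)=1-|A|/t$ and $1/L\le\delta$. ∎

### C.4 Proof of Theorem 5.1

**Lemma C.4.** If $c=1$, then $|H(\bot)-H_{\rm bag}|\le\kappa+o(1)$.

*Proof.* We fix $y=1$ and drop the subscript. Put $q^\circ=P_{\operatorname{Sym}(V^\circ)}p$. Apply Lemma B.1 with $\Gamma=G$, $\Gamma^*=\operatorname{Sym}(V^\circ)$, $\Gamma'=\Gamma_\bot$ and $f=q^\bot$, letting $R$ be the set of pairs inside a tile.

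A clean set has at most one coordinate in each tile. Since $c=1$, translations act transitively on a tile, so (i) holds. Condition (ii) holds with $\beta=1/m$. Thus $\|P_Gq^\bot-q^\circ\|=o(1)$. Since $P_\bot-P_{\operatorname{Sym}(V^\circ)}$ is an orthogonal projection and $p$ is $G$-invariant,
$$\|q^\bot-q^\circ\|^2=\langle p,q^\bot-q^\circ\rangle=\langle p,P_Gq^\bot-q^\circ\rangle=o(1).$$

The function $q^\circ$ is a symmetric function of the coordinates in $V^\circ$. So for $\sigma\in\operatorname{Sym}(V)$ we have $\langle q^\circ,\sigma q^\circ\rangle=\sum_{S:\,\sigma S\subseteq V^\circ}\|q^\circ_S\|^2$. Averaging over $\sigma$ gives, for every $K$,
$$\|q^\circ-P_{\operatorname{Sym}(V)}p\|^2\le\|h^{>K}\|^2+K(d-d^\circ)/d.$$
By (4), the left side is $o(1)$. Since $H_2$ is Lipschitz on $[\delta,1-\delta]$, it follows that $H(\bot)=\tilde{\mathcal H}(1)+o(1)$. Now use (5) with $n=1$. ∎

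*Proof of Theorem 5.1.* **Upper bound.** Apply (2) with $\Gamma=\operatorname{Sym}(V)$ and with the trivial group.

**Lower bound.** It suffices to consider subsequences along which $n/(d\log d)\to\alpha$, $H_{\rm bag}\to H_0$ and $\mathcal H(n)/(d\log d)\to\ell$. Fix $\delta$ and pass to a further subsequence as in Lemma C.3. Since $c=1$, the minimizer in that lemma has either $\rho\ge1-\delta$ or $\rho=0$, and in the latter case it is $\bot$. By (5) and Lemmas C.1 and C.4,
$$\ell\ge\min\{\alpha(H_0-\kappa),\,1-\delta\}-\delta-\alpha\kappa .$$
Letting $\delta\to0$ gives $\ell\ge\min\{\alpha H_0,1\}$. ∎

### C.5 Proof of Theorem 5.5

**At most $c$ jumps.** Take a sequence of values $\delta\to0$. By diagonalization, pass to a subsequence of dimensions along which all $H(\mathcal A)$ converge, for each of these values. Put
$$s_j(\delta)=\min\{\bar H(\mathcal A):\rho(\mathcal A)\le j/c\}\in[0,1].$$
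By (5) and Lemmas C.1 and C.3,
$$\limsup_d\Big|\frac{\mathcal H(\lfloor\alpha d\log d\rfloor)}{d\log d}-\min_{0\le j\le c}\Big(\frac jc+\alpha s_j(\delta)\Big)\Big|\le2\delta+\alpha\kappa .$$
Let $\delta\to0$ along a subsequence on which each $s_j(\delta)$ has a limit $s_j$. The normalized entropy then converges to $\min_j(j/c+\alpha s_j)$. This function has at most $c$ breakpoints. Its last slope is zero, because $\mathcal H(n)\le d\log d$.

Since $\mathcal H$ is concave, $\Delta_{\lfloor\alpha d\log d\rfloor}$ converges to the slope at every $\alpha>0$ that is not a breakpoint. By Lemma 3.3(c), the errors at two interior points of one linear piece differ by $o(1)$, and the error tends to zero on the last piece. A further subsequence makes the error converge on every piece.

**An example with $c$ jumps.** Take $D=1$ and uniform $\pm1$ coordinates. Split $\mathbb R$ into $c$ intervals whose standard Gaussian measures $\pi_1,\dots,\pi_c$ are distinct and positive. An image has *type* $j$ if $d^{-1/2}\sum_{v\in V}x_v$ lies in the $j$-th interval. Its label is then $\operatorname{sign}(\sum_ix_{i,j}x_{i+1,j})$. These tasks are local by Lemma 3.2(a).

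Reveal to the learner which observed coordinates belong to which channel. This lowers $\mathcal H(n)$ by at most $d\log c$, and it leaves $c$ independent uniform permutations, one for each channel. The type of an image is observable, and labels of type $j$ depend only on the $j$-th permutation. So the entropy and the Bayes error both split into $c$ terms.

The $j$-th term is that of a one-channel local task with $d/c$ sites and $\Omega=\{\pm1\}^c$. Its label is as above on images of type $j$, and is $-1$ otherwise. The type is a function of the bag, so the calculation in Corollary 5.3(a) gives $H_{\rm bag}\to\pi_j$ and $e_{\rm bag}\to\pi_j/2$ for this task. Theorem 5.1 now gives, for the original task,
$$\frac{\mathcal H(\lfloor\alpha d\log d\rfloor)}{d\log d}\to\sum_j\min\{\alpha\pi_j,1/c\}.$$

Let $\alpha$ differ from all the points $1/(c\pi_j)$, and put $s=\sum_{j:\,\alpha c\pi_j<1}\pi_j$. By concavity, $\operatorname{err}^*(n)\le\Delta_n/2\to s/2$ at $n=\lfloor\alpha d\log d\rfloor$. By Theorem 5.2, the error is at least $s/2-o(1)$ even with the channels revealed. So the limit is $s/2$, which jumps at each of the $c$ points $1/(c\pi_j)$. ∎
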